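\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand\F{\mathbb F}
\newcommand\cyc{\mathcal C}
\newcommand\spn[1]{\langle #1\rangle}
\DeclareMathOperator\dist{dist}
\DeclareMathOperator\cl{cl}
\DeclareMathOperator\supp{supp}
\DeclareMathOperator\PG{PG}

\begin{document}
\title{A Proof of the Structural Hypothesis for Minor-Closed Classes of Matroids over Prime Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pashkovich and Sayutina obtained constant-competitive non-adaptive prophet inequalities for every proper minor-closed class of matroids representable over a prime field, subject to a Structural Hypothesis of Geelen, Gerards and Whittle.

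We prove this hypothesis. Over any finite field, the matroids that exclude a fixed projective geometry over the prime subfield as a minor have tree decompositions of bounded thickness in which each part has no large clique minor or is close to a frame matroid. No connectivity is assumed. The main tool is a new Erd\H os--P\'osa theorem for circuits through three terminals. We use a recent preprint of Geelen, Gerards and Whittle that describes the matroids with no such circuit, and none of their results announced without proof.
\end{abstract}

\section{Introduction}

In the \emph{matroid prophet inequality problem}, the elements of a matroid have independent nonnegative random values with known distributions. The values are revealed one by one. A gambler accepts or rejects each element on arrival, and the accepted set has to stay independent. A mechanism is \emph{$\alpha$-competitive} if it collects, in expectation, at least a $1/\alpha$ fraction of the expected value of the best independent set. Kleinberg and Weinberg~\cite{KW} gave a $2$-competitive mechanism for all matroids.

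A mechanism is \emph{non-adaptive} if it fixes a possibly random threshold for each element in advance, and accepts every element that reaches its threshold and preserves independence. Such mechanisms are not constant-competitive on all matroids~\cite{FSZ}. Chawla et al.~\cite{CGKM} found one for graphic matroids and asked where the boundary lies. Pashkovich and Sayutina~\cite{PS} treated regular matroids and, conditionally, all proper minor-closed classes over prime fields.

Their condition is the \emph{Structural Hypothesis}. Geelen, Gerards and Whittle communicated it to Huynh and Nelson~\cite{HN}, who used it for the matroid secretary problem. It says that matroids in these classes are assembled along a tree from sparse pieces and graph-like pieces. It was expected to follow from the matroid minors project, through a stronger statement whose proof would take hundreds of pages~\cite{HN}. To our knowledge no proof has appeared. In this work we give a direct one.

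\subsection{Our results}

First, we recall the conditional result.

\begin{theorem}[\textbf{Conditional Prophet Inequality}~\cite{PS}]\label{thm:PS}
If the Structural Hypothesis holds, then for every prime $p$, every proper minor-closed class of $\F_p$-representable matroids has a constant-competitive non-adaptive mechanism.
\end{theorem}

A \emph{tree decomposition} of a matroid is a partition of its ground set into sets $X_v$ indexed by the nodes of a tree. An edge of the tree splits the ground set into two sets $B$ and $E-B$, and its \emph{thickness} is $\lambda(B)=r(B)+r(E-B)-r(E)$. The decomposition is \emph{full} if every edge $uv$ has thickness $r(X_u)+r(X_v)-r(X_u\cup X_v)$. By a \emph{frame matroid} we mean a $2$-column sparse matroid, that is, one represented by a matrix with at most two nonzero entries in each column. The \emph{distance} between two matroids counts the elementary lifts and projections needed to turn one into the other; see Section~\ref{sec:rep}.

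Throughout, $\F$ is a finite field of order $q$ and characteristic $p$, and all constants may depend on~$\F$.

\begin{theorem}[\textbf{Structure Theorem}]\label{thm:main}
For every $m$ there are $k,n,t$ with the following property. Every $\F$-representable matroid with no $\PG(m-1,p)$-minor is a restriction of an $\F$-representable matroid $M'$ that has a full tree decomposition of thickness at most $k$ in which every $M'|\cl_{M'}(X_v)$ either has no $M(K_n)$-minor or is within distance $t$ of a frame matroid.
\end{theorem}

Every $\F_p$-representable matroid is a minor of some $\PG(m-1,p)$. So the case $\F=\F_p$ of Theorem~\ref{thm:main} is precisely the Structural Hypothesis, namely \cite[Hypothesis~1]{PS} and \cite[Hypothesis~17]{HN}. Thus the main theorem of~\cite{HN} and Theorem~\ref{thm:PS} no longer need it as an assumption.

\begin{corollary}
For every prime $p$, every proper minor-closed class of $\F_p$-representable matroids has a constant-competitive non-adaptive mechanism.
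\end{corollary}

We derive Theorem~\ref{thm:main} from a description of a matroid as seen from one clique minor. A \emph{patchwork}, defined in Section~\ref{sec:patch}, is a frame matroid to which other pieces, called patches, are attached on at most three vertices each.

\begin{theorem}[\textbf{Structure Around a Clique}]\label{thm:local}
For every $m$ there are $n_0,t$ with the following property. Let $M$ be an $\F$-represented matroid with no $\PG(m-1,p)$-minor, and let $N$ be an $M(K_n)$-minor of $M$ with $n\ge n_0$. Then $M$ is within distance $t$ of a patchwork in which no patch contains a spanning set of~$N$.
\end{theorem}

Our main tool excludes no minor from the matroid as a whole.

\begin{theorem}[\textbf{Rooted Triangles}]\label{thm:EP}
For every $k$ there is $t$ with the following property. Let $M$ be an $\F$-represented matroid and $X\subseteq E(M)$. Either $M$ has a minor on $3k$ elements of $X$ that is a direct sum of $k$ triangles, or $M$ is within distance $t$ of an $\F$-represented matroid in which no circuit contains three elements of $X$.
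\end{theorem}

\section{Comparison to known results}

Geelen, Gerards and Whittle~\cite{GGW15} announced structure theorems for highly connected matroids. Grace and van Zwam~\cite{GvZ} showed that one of them needs correction. Geelen and Nelson~\cite{GN} proved a structure theorem for matroids with a \emph{spanning} clique. Our theorems assume neither high connectivity nor a spanning clique. They say nothing about the parts without large clique minors, so they do not give the whole announced structure theory. We do not compute the constants.

The sets $X$ that meet every circuit in at most two elements were described by Seymour~\cite{Sey} for triples in binary matroids, and recently by Geelen, Gerards and Whittle~\cite{GGW26} for larger independent sets in represented matroids. We use the latter result as Theorem~\ref{thm:GGW}, and we borrow its terminology. It describes the obstruction to one rooted triangle, and Theorem~\ref{thm:EP} describes the obstruction to many. Campbell et al.~\cite{Cam} proved an Erd\H os--P\'osa theorem of this form, with perturbations in place of hitting sets, for unrooted planar minors of binary matroids. Our other main external tools are Tutte's linking theorem and Pap's theorem on paths~\cite{Pap}, which extends~\cite{Chu}.

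Some steps adapt known ideas. Lemma~\ref{lm:proj} is related to the analysis of extensions in \cite[Section~10]{GGW26}. The rerouting in Lemmas~\ref{lm:reroute} and~\ref{lm:transfer} follows arguments for odd and group-labelled clique minors~\cite{odd,GG}. The uncrossing in Section~\ref{sec:tree} comes from the theory of tangles~\cite{RS,GGW09}.

Section~\ref{sec:pert} studies matroids already known to be close to a patchwork. Section~\ref{sec:EP} removes this assumption and proves Theorem~\ref{thm:EP}. Sections~\ref{sec:clique} and~\ref{sec:tree} prove Theorems~\ref{thm:local} and~\ref{thm:main}.

\section{Preliminaries}

\subsection{Represented matroids}\label{sec:rep}

We refer to~\cite{Oxley} for standard facts. From now on a matroid $M$ is a finite family of vectors over $\F$, indexed by $E=E(M)$. A \emph{cycle} is a linear relation among these vectors. The cycles form a subspace $\cyc(M)\subseteq\F^E$ that determines $M$. Each circuit supports a cycle, unique up to a scalar. To \emph{remove} an element is to delete or contract it. When we identify a matroid with a minor of another, we allow rescaling of elements.

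We write $\spn B$ for the span of $B$. Sets are \emph{skew} if their spans form a direct sum. The \emph{guts} of $B$ is the space $\spn B\cap\spn{E-B}$, of dimension $\lambda(B)$. For a set $V$ of vectors, $M+V$ is the extension of $M$ by $V$. For a subspace $Z$, the matroid $M/Z$ consists of the images of the vectors modulo $Z$. Elements \emph{in series} are understood not to be coloops.

For matroids on the same ground set, put
\[\dist(M,M')=\dim(\cyc(M)+\cyc(M'))-\dim(\cyc(M)\cap\cyc(M')).\]
This is the least number of steps from $M$ to $M'$, where a step shrinks or enlarges the cycle space by one dimension. These steps are the elementary lifts and projections. The following facts are immediate.
\begin{itemize}
\item Taking the same minor of two matroids does not increase their distance. Their functions $r$ and $\lambda$ differ by at most their distance.
\item $M$ is at distance $\lambda(B)$ from both $M|B\oplus M\backslash B$ and $M/(E-B)\oplus M/B$.
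\item Let $\hat M$ have cycle space $\cyc(M)\cap\cyc(M_0)$. Then $M=\hat M/Z$ and $M_0=\hat M/U$ for subspaces $Z,U\subseteq\spn{\hat M}$ with $Z\cap U=0$ and $\dim Z+\dim U=\dist(M,M_0)$.
\end{itemize}

\subsection{Rooted matroids}

A \emph{rooted matroid} has a set $X\subseteq E$ of \emph{terminals}; the other elements are \emph{inner}. Minors inherit the remaining terminals. A \emph{state} is a minor with ground set $X$. A rooted matroid is \emph{coupled} if no circuit contains three terminals. Equivalently, every state is a direct sum of loops and parallel classes. Equivalently again, the cycle space of every state is spanned by vectors with at most two nonzero entries.

Let $d(M)$ be the least distance from $M$ to a coupled matroid with the same terminals. Removing an element lowers $d$ by zero or one. In particular $d(M)\le|X|$.

The \emph{layers} of a chain $\emptyset=B_0\subseteq\dots\subseteq B_k=E$ are the minors $(M|B_i)/B_{i-1}$. Any minors of the layers are the layers of a single minor of $M$. To see this, obtain each by contracting an independent set and deleting a coindependent set of its layer, and perform all these removals in $M$.

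The \emph{height} $\eta(M)$ is the largest number of layers that are not coupled, over all chains. It does not increase under minors, and $\eta(M)\ge\eta(M|B)+\eta(M/B)$. The nullities of the layers add up to that of $M$, so an elementary projection changes only one layer. Hence
\[|\eta(M)-\eta(M')|\le\dist(M,M').\]

\begin{lemma}\label{lm:triangles}
If $\eta(M)$ is large enough in terms of $k$, then $M$ has a minor on $3k$ terminals that is a direct sum of $k$ triangles.
\end{lemma}
\begin{proof}
Pass to a minor whose layers are triangles $T_0,T_1,\dots$ of terminals. Its cycle space has a basis $g_0,g_1,\dots$ where $g_j$ is nowhere zero on $T_j$, vanishes on later triples, and vanishes on the first element of each earlier triple. We can discard $T_j$ and $g_j$ by deleting the first element of $T_j$ and contracting the other two. By Ramsey's theorem we may keep $T_0,\dots,T_{3k}$ with $g_j|T_j=b$ and $g_j|T_i=a$ for all $i<j$.

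If $a=0$ we are done. Otherwise $a$ and $b$ are linearly independent. Then deleting all $T_{3i}$ leaves the span of the cycles $g_{3i+2}-g_{3i+1}$. Now contract all $T_{3i+1}$.
\end{proof}

\begin{lemma}\label{lm:PG}
For every $m$ there is $k$ with the following property. Let $M$ have no $\PG(m-1,p)$-minor. Let $X$ be a family of vectors, the difference of any two of which is a multiple of an element of $M$. Then $M+X$, with terminals $X$, has height at most $k$.
\end{lemma}
\begin{proof}
Suppose the height is very large, and work modulo one vector $x_0\in X$. Now all terminals and their differences are multiples of elements of $M$. By Lemma~\ref{lm:triangles}, after contracting elements we have many skew triangles of terminals $z_i=\alpha x_i+\beta y_i$, all with the same $\alpha,\beta\ne0$.

Start with the independent terminals $x_1,\dots,x_{m+2}$. Let $u,v$ be zero or terminals obtained so far. Taking an unused triangle and contracting $x_i-u$ and $y_i-v$ produces the terminal $\alpha u+\beta v$. So we can multiply by $\alpha$ and $\beta$, hence by their inverses, and hence we can add. A bounded number of triangles therefore produces a restriction $R\cong\PG(m+1,p)$ of $M/\spn{S,x_0}$ for some $S\subseteq E(M)$.

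The cycle space of $R$ is spanned by triangles. So either $R$ is already a restriction of $M/S$, or the elements of one of its triangles span $x_0$ in $M/S$. In the second case contract them. Both cases give a $\PG(m-1,p)$-minor of $M$.
\end{proof}

\subsection{Enclosures}

If $E(O)\cap E(A)=Y$, then $O\oplus_YA$ is the matroid on $E(O)\triangle E(A)$ whose cycles are the vectors of $\cyc(O)+\cyc(A)$ that vanish on $Y$. We regard the members of $Y$ as terminals of both $O$ and $A$. Gluing commutes with removing elements outside $Y$, and it does not increase distances. If $O$ and $A$ are coupled, then so is $O\oplus_YA$, by the description through cycle spaces.

Let $O$ have terminal set $X\cup Y$, with $X\cap Y=\emptyset$. A \emph{cut} is a set $Q$ with $Y\subseteq Q\subseteq E(O)-X$. Let $\kappa$ be the least value of $\lambda(Q)$ over all cuts. By Tutte's linking theorem~\cite[Theorem~8.5.2]{Oxley}, some state has $\lambda(Y)=\kappa$. We call $O$ \emph{linked} if $\kappa=|Y|$. Minimum cuts are closed under unions. If a removal of an inner element $e$ lowers $\kappa$, then there are minimum cuts $Q\not\ni e$ and $Q+e$.

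\begin{lemma}\label{lm:split}
Suppose some state of $O$ with $\lambda(Y)=\kappa$ is coupled, and let $Q$ be a minimum cut. Then $O=O_1\oplus_WO_2$, where $|W|=\kappa$ and $E(O_2)=Q\cup W$. Moreover, $O_1$ and $O_2$ are minors of $O$, with $W$ in the place of a subset of $Y$ and of $X$, respectively.
\end{lemma}
\begin{proof}
The state is obtained by contracting a set $S$, and contains $\kappa$ skew parallel pairs $x_i,y_i$ with $x_i\in X$ and $y_i\in Y$. After scaling, there are vectors
\[w_i\in(x_i+\spn{S-Q})\cap(y_i+\spn{S\cap Q}).\]
They are independent modulo $S$, so they form a basis $W$ of the guts of $Q$, and $\spn S$ meets the guts trivially. Let $O_1$ and $O_2$ be the two sides, each extended by $W$. Contracting $S\cap Q$ exhibits $O_1$ as a minor, and contracting $S-Q$ exhibits $O_2$.
\end{proof}

An \emph{enclosure} of a rooted matroid $M$ is an expression $M=O\oplus_YA$ in which the \emph{shell} $O$ is coupled with terminals $X\cup Y$, and the \emph{core} $A$ has terminals $Y$. Its \emph{order} is $|Y|$. A shell of $|X|$ parallel pairs gives the trivial enclosure. Let $\ell(M)$ be the least order of an enclosure; it does not increase under minors. We call $M$ \emph{tight} if $\ell(M)=|X|$.

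\begin{lemma}\label{lm:core}
In an enclosure of least order, the shell is linked, and the core $A$ is a tight minor of $M$ with $d(A)=d(M)$. In particular $d(M)\le\ell(M)$.
\end{lemma}
\begin{proof}
The matroid $O_1$ of Lemma~\ref{lm:split} is a shell for $M$, so $\kappa=|Y|$. A linked state of $O$ matches $Y$ into $X$ by parallel pairs, so $A$ is a minor of $M$. Shells can be glued, so $A$ is tight. Replacing $A$ by a nearest coupled matroid shows $d(M)\le d(A)$.
\end{proof}

\subsection{Patchworks}\label{sec:patch}

Let $V$ be a linearly independent set of vectors, called \emph{vertices}. If $M$ is rooted, we require its terminals to be vertices. The \emph{patches} are the components of $(M\backslash X)/\spn V$. The \emph{attachments} of a patch $P$ are the vertices used by cycles supported on $P\cup V$; they form the set $\partial P$. We call $(M,V)$ a \emph{patchwork} if no circuit of $M+V$ contains three vertices and every patch has at most three attachments.

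\begin{theorem}[{\cite[Theorem~15.1]{GGW26}}]\label{thm:GGW}
If $M$ is coupled and its terminal set $X$ is independent, then $(M,V)$ is a patchwork for some $V\supseteq X$.
\end{theorem}

A \emph{section} is a basis $C$ of $M/\spn V$. An \emph{elementary circuit} of $C$ is a fundamental circuit of $M+V$ with respect to $C\cup V$. Over all sections, these are the circuits $D$ for which $D-V$ is a circuit of $M/\spn V$. An elementary circuit with two vertices is a \emph{step}, and one with a single vertex is a \emph{half-step}.

For $u\in\partial P$, let $P_u$ be the restriction of $(M+V)/(V-u)$ to $P+u$. It is connected, because $P_u/u$ is connected and $u$ is neither a loop nor a coloop. The same argument with two vertices shows that any two attachments of $P$ are joined by a step in $P$.

\begin{lemma}\label{lm:theta}
Let $D$ be an elementary circuit in a patch $P$, and let $u\in\partial P-D$. Then the cycle of $D$ is a combination of the cycles of two elementary circuits in $P$ that contain $u$. Any two of these three circuits belong to a common section.
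\end{lemma}
\begin{proof}
In $P_u$, choose a circuit $D_1$ that contains $u$ and meets the circuit $D-V$, with $D_1-D$ minimal. Then the union of the two circuits has nullity two. Eliminating a common element gives a second circuit $D_2\ni u$. The sets $D-V$, $D_1-u$ and $D_2-u$ are distinct circuits of $M/\spn V$ inside a set of nullity two. For any two of them, deleting a private element from each leaves an independent set, which extends to a section.
\end{proof}

If $D$ is a step, the three circuits are steps joining the three pairs of attachments. We call them a \emph{tripod}.

A \emph{route} is a sequence of distinct vertices, with consecutive ones joined by steps of a common section. Eliminating its intermediate vertices gives a circuit through its two ends. Conversely, every circuit $D$ of $M+V$ with two vertices comes from a route whose vertices it spans. Indeed, take a section that contains as much of $D$ as possible; modulo this section the rest of $D$ is a path. A route spans no vertices other than its own. Vertex-disjoint routes use different patches, so they are skew and belong to a common section. A \emph{link} is a route between two distinct terminals.

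Let $\Gamma$ be the incidence graph of vertices and patches. Let $G$ be the graph on $V$ in which the attachments of each patch are pairwise adjacent. For $H\subseteq V$, the pair $(M/\spn H,V-H)$ is a patchwork whose routes are the routes that avoid $H$. A vertex is \emph{central} if it is a terminal or lies on a path of $\Gamma$ between two terminals.

\begin{lemma}\label{lm:prune}
\textup{(a)} If $R\subseteq V-X$ has at most two neighbours in $G$, then $(M,V-R)$ is a patchwork.

\textup{(b)} Keeping only the central vertices gives a patchwork in which all vertices are central. Its graph is an induced subgraph of $G$, and patches with only central attachments are unchanged.
\end{lemma}
\begin{proof}
In (a), only the patches attached to $R$ are regrouped, and the new ones attach to neighbours of $R$. For (b), let $\Gamma_0$ be the union of $X$ and the paths of $\Gamma$ between terminals. Each component of $\Gamma-\Gamma_0$ has at most one neighbour in $\Gamma_0$. Group each node $w$ of $\Gamma_0$ with the components adjacent to it. The patches of this group are regrouped into new patches, attached within $\{w\}$ or $\partial w$. Components with no neighbour give patches with no attachments. Steps between central vertices remain steps.
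\end{proof}

We call the operation in (b) \emph{pruning}.

\section{Perturbed patchworks}\label{sec:pert}

The point of the next proposition is that the distance $12k$ does not depend on $s$.

\begin{proposition}\label{prop:R}
For all $k,s$ there is $h$ such that every rooted matroid $M$ with $\eta(M)\le k$ and $d(M)\le s$ is within distance $12k$ of a rooted matroid $M'$ with $\ell(M')\le h$.
\end{proposition}

Here and in Section~\ref{sec:clique} we argue with a sequence of counterexamples and a fixed non-principal ultrafilter on its indices. Statements are meant for almost all members. A number is \emph{bounded} if it is at most a constant, and \emph{large} otherwise; ``many'' means a large number. We identify the spaces of bounded dimension along the sequence. If a configuration with $r$ objects exists for every constant $r$, then one with many objects exists. We use two facts about a bounded number of families.
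\begin{itemize}
\item If each of boundedly many vertex sets has many disjoint paths to $X$, then we can choose many for each so that all are disjoint. At the same time we can link to $X$ any bounded set that can be linked to $X$. This holds because the linkable sets are the independent sets of a matroid.
\item \emph{Thinning.} Suppose each family has many objects, and each object names boundedly many others as conflicting. Then we can keep many from each family with no conflict. Indeed, give the families a common large size $r$ and keep each object with probability $r^{-2/3}$.
\end{itemize}

A \emph{perturbed patchwork} consists of a rooted matroid $\hat M$, subspaces $U$ and $Z\subseteq\spn{\hat M}$ of bounded dimension with $U\cap Z=0$, and a patchwork $(M_0,V)$ with $M_0=\hat M/U$. It \emph{presents} $M=\hat M/Z$. A cycle of $M_0$ evaluates in $\hat M$ to a vector of $U$, its \emph{label}. Labels of circuits are defined up to a scalar.

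We also view $Z$ as a subspace of $\spn{M_0}$. From any family of skew circuits of $M_0$ we can discard at most $\dim Z$ members so that the span of the rest meets $Z$ trivially. For the remaining circuits,
\begin{equation}\label{eq:skew}
\text{the cycles of $M$ on their union are the combinations of their cycles with label zero.}
\end{equation}

\subsection{Projections}

Modulo a section $C$, each $z\in Z$ is a unique combination of vertices. Let $\supp(z)$ be the set of vertices that have a nonzero coefficient for some section. Write $z=z_V+\sum_Pz_P$ with $z_V\in\spn V$ and $z_P\in\spn P-\spn V$. The patches in this sum are \emph{active} for $z$.

The contribution of $z_P$ to the coefficient of $v\in\partial P$ depends only on $C\cap P$, and it is not constant. Indeed, for any scalar $\alpha$, the connected matroid $P_v+(z_P-\alpha v)$ has a circuit through $v$ and the new element. The rest of this circuit extends to a section for which the contribution is not $\alpha$. So the attachments of active patches lie in $\supp(z)$, and all other coefficients are constant.

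\begin{lemma}\label{lm:proj}
Suppose all vertices are central. Let $Z_0$ be a subspace of $Z$ such that $G$ has many disjoint paths from $\supp(z)$ to $X$ for every $z\in Z-Z_0$. Then $\dim(Z/Z_0)\le\eta(M)$.
\end{lemma}
\begin{proof}
Take all these paths disjoint, each ending at its first terminal. If a patch that is active for $z$ is attached at the first vertex of a path for $z$, fix one such patch $P$, and let the path start at its last vertex in $\partial P$. Make the paths induced. By thinning, no other path meets $\partial P$. So there is a section $C$ in which all paths are routes, and each first vertex has a nonzero coefficient in its vector $z$.

Extend $C\cup X$ and the elements of these routes to a basis $B$ of $M_0$. Let $\pi$ be the projection onto $\spn X$ along $\spn{B-X}$. The projection given by any basis containing $X$ maps each vertex to a multiple of one terminal, and each element to a combination of at most two.

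Call the components of the restriction of $M_0$ to $\{e:\pi(e)=0\}$ \emph{blocks}. The space $\spn{M_0}$ is the direct sum of $\spn X$ and the spans of the blocks. A vector \emph{meets} a block if its component there is nonzero. Suppose a vector $y$ and an element $f$ with $\pi(f)\ne0$ both meet a block $K$. The extension of $K$ by their two components is connected, so it has a cocircuit containing both. This gives a functional $\beta$ with $\beta(f)=1$ and $\beta(y)\neq0$ that vanishes on a hyperplane of $K$ and on all other summands. Then
\begin{equation}\label{eq:pivot}
\pi-\beta(\cdot)\,\pi(f)
\end{equation}
is the projection given by another basis containing $X$.

Consider a path for $z$ from $v$ to $x$, and suppose the coordinate $\pi(z)_x$ is zero. Some $c\in B-C-X$ occurs in the expansion of $z$ in $B$ and has a nonzero coefficient at $v$ modulo $C$. Since $\pi(c)=0$, it joins $v$ to a second vertex, and $\pi$ maps both to nonzero multiples of $x$. One of them, say $u$, has $c$ in its expansion. So $z$ and $u$ both meet the block $K$ of $c$.

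Since $u$ is central, it is spanned by the circuit of a link. Hence $K$ is not a component of $M_0$, and some $f$ with $\pi(f)\ne0$ meets $K$. Every such $f$ has $\pi(f)_x\neq0$, since otherwise \eqref{eq:pivot} with $y=u$ would map $u$ to a combination of several terminals. Fix one such $f$, and take $\beta$ for $y=z$.

By thinning, each chosen $\pi(f)$ vanishes at the terminals of all other paths. Then $f$ meets none of the blocks chosen for other paths, and the changes \eqref{eq:pivot} can be made at once. We get a basis $B'$ whose projection $\pi'$ gives every $z\in Z-Z_0$ many nonzero coordinates.

Extend $B'$ to a basis of $\hat M$ by boundedly many elements. Contract these, the terminals in their images under $\pi'$, and $B'-X$. The resulting minor of $M$ on the other terminals has as its cycle space the restriction of $\pi'(Z)$. Each of these terminals defines a functional on $Z$. The functionals that occur at least three times have their common kernel inside $Z_0$. Choose $\dim(Z/Z_0)$ independent ones, keep three terminals for each, and contract the rest. This is a direct sum of triangles.
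\end{proof}

\subsection{Lifts}

A \emph{lift} of a vertex is one of its preimages under the quotient by $U$. Terminals have given lifts. A route from $u$ to $v$ \emph{transports} each lift of $u$ to the unique lift of $v$ for which its label is zero. Transports compose along a route, and the three steps of a tripod transport consistently. A route with lifted ends is \emph{even} if its label is zero, and \emph{odd} otherwise. For a functional $\sigma$ on $U$, it is \emph{$\sigma$-odd} if it is odd in $\hat M/\ker\sigma$.

\begin{lemma}\label{lm:potential}
Suppose every link with all its vertices in a set $S$ is even. Let $L$ be such a link that uses no patch twice. Then the assumption still holds after the vertices of $L$, lifted by transport along $L$, are added to the terminals.
\end{lemma}
\begin{proof}
Otherwise there is an odd route $R$ in $S$ from a vertex $u$ of $L$ to a vertex $v\in X\cup V(L)$, with no intermediate vertex in $X\cup V(L)$. If $v\notin V(L)$, then only the first step of $R$ can share a patch with $L$. So one of the two halves of $L$ at $u$ extends $R$ to an odd link.

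Hence $v\in V(L)$. Choose $R$ with $u$ and $v$ as far apart on $L$ as possible. Substituting $R$ for the part of $L$ between $u$ and $v$ cannot give a link, since it would be odd. So, by symmetry, the first step $uu'$ of $R$ shares a patch with the step $wu$ of $L$ outside this part. Extend $uu'$ to a tripod. Its step $wu$ is even, since it can be substituted into $L$. Replacing $uu'$ by the step $wu'$ of the tripod gives an odd route with ends farther apart, a contradiction.
\end{proof}

\begin{lemma}\label{lm:reroute}
Let $T_1,T_2,\dots$ be disjoint connected sets in $G$, each containing a terminal. If there are $r$ disjoint odd links, then there are $r$ disjoint odd links that meet only those $T_i$ that contain an end of one of them. The same holds for disjoint paths from a given set to $X$ and their last vertices.
\end{lemma}
\begin{proof}
Minimize the number of steps whose ends are not in a common $T_i$. Suppose $T_i$ is met but contains no end. Take a shortest path $Q$ in $T_i$ from a terminal to the links. Say it reaches the link $L$ at $v$. Joining $Q$ to the two halves of $L$ at $v$ gives two links, and one of them is odd. It has a smaller count than $L$, because the discarded half leaves $T_i$.

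This needs a change if the last step $v'v$ of $Q$ lies in a patch used by a step $vw$ of $L$. In that case extend $vw$ to a tripod, and form the two links with its steps $v'v$ and $v'w$. The count still drops. For paths, always keep the first half.
\end{proof}

We need the following form of Pap's theorem. Let the nodes of a graph carry finite sets of equal size, and let each edge carry a bijection between the sets at its ends. Let each node of a set $X$ have a marked member in its set. A path that meets $X$ exactly in its two ends is \emph{non-returning} if it does not map the one marked member to the other.

\begin{theorem}[\cite{Pap}]\label{thm:Pap}
There are $r$ disjoint non-returning paths, or at most $2r-2$ nodes meet all of them.
\end{theorem}

Pap's min-max formula bounds the packing number exactly by that of ordinary terminal paths in a subgraph with more terminals, and every non-returning path contains such a path. Gallai's theorem~\cite{Gallai} then gives the stated form.

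\begin{lemma}\label{lm:oddEP}
For every $\nu$ there is $h$ such that, if there are no $\nu+1$ disjoint $\sigma$-odd links, then at most $h$ vertices meet all $\sigma$-odd links.
\end{lemma}
\begin{proof}
We work modulo $\ker\sigma$ and use induction on $\nu$; the case $\nu=0$ is trivial. In each patch $P$ with at least two attachments fix a \emph{reference} step or tripod. It identifies the sets of lifts of all attachments with one set $\Omega_P$. Let $D_{uv}\subseteq\Omega_P$ be the set on which all routes from $u$ to $v$ within $P$ agree with the reference. By Lemma~\ref{lm:theta}, $D_{uw}\cap D_{wv}\subseteq D_{uv}$. So the sets $D_u=\bigcup_{v\ne u}D_{uv}$ satisfy $D_u\cap D_v=D_{uv}$.

Add a symbol $\infty$ to every set of lifts. Replace each edge $uP$ of $\Gamma$ by parallel edges, one for each bijection that agrees with the reference on $D_u$. Now follow a path of $\Gamma$ between terminals, transporting the given lift by the reference steps. Some choice of parallel edges makes it non-returning if and only if
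\begin{itemize}
\item[($*$)] the reference link is odd, or at some passage $u,P,v$ the lift lies outside $D_{uv}$.
\end{itemize}
Indeed, in the second case one of the two edges can send the lift to $\infty$.

Every odd link contains the vertices of a path satisfying ($*$). Conversely, such a path yields an odd link with at most one \emph{extra} vertex off the path. To see this, suppose the reference link is even, and take a route within $P$ that disagrees with it. If this route has a middle vertex on the path, apply Lemma~\ref{lm:potential} to the vertex set of the path. Otherwise substitute it for the reference step.

Apply Theorem~\ref{thm:Pap} with $r=3(\nu+1)(2\nu+1)$. If it gives a set of nodes, replace each patch in it by its attachments, and we are done. So we have $r$ disjoint paths satisfying ($*$).

If $3(\nu+1)$ of them had no repeated extra vertex, their conflict graph would be $3$-colourable, giving $\nu+1$ disjoint odd links. So one vertex $w$ is extra for $2\nu+1$ paths. If $\nu$ disjoint odd links avoided $w$, then by Lemma~\ref{lm:reroute} in $M_0/\spn w$ they could also avoid one of these paths. This would again give $\nu+1$ disjoint odd links. So the induction hypothesis applies to $M_0/\spn w$.
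\end{proof}

\begin{lemma}\label{lm:lift}
Let $\Sigma$ be a space of functionals on $U$, with common kernel $U_0$. If there are many disjoint $\sigma$-odd links for every $\sigma\notin\Sigma$, then $\dim U_0\le\eta(M)$.
\end{lemma}
\begin{proof}
Choose a longest independent list $a_1,\dots,a_r\in U$ for which some family of disjoint links has many with each label $a_i$. If $r<\dim U_0$, then some $\sigma\notin\Sigma$ vanishes on all $a_i$. Take many disjoint $\sigma$-odd links, but fewer than a quarter of the number with any label $a_i$. By Lemma~\ref{lm:reroute} they can be made to avoid half of the old links of each label. Many of them have the same label, which extends the list. So $r\ge\dim U_0$.

By \eqref{eq:skew}, we can choose two links of each label so that $M$ restricted to their circuits is a direct sum of $r$ circuits, each with four terminals.
\end{proof}

\subsection{Finding a core}\label{sec:findcore}

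\begin{proof}[Proof of Proposition~\ref{prop:R}]
Let $M_0$ be coupled and within distance $s$ of $M$. We may assume that $X$ is independent in $M_0$, by adding an inner element in series with each terminal in both matroids. This does not raise $\eta(M)$: the earlier member of a series pair is a coloop of its layer, and can be moved to the layer of the later one. By Theorem~\ref{thm:GGW} and pruning, $M$ is presented by a perturbed patchwork with all vertices central. We take a sequence of counterexamples for $h=1,2,\dots$ and find an enclosure of bounded order.

\smallskip\noindent\emph{Step 1: making all steps even.}
Let $Z_0$ consist of the $z\in Z$ for which boundedly many vertices separate $\supp(z)$ from $X$. Let $\Sigma$ consist of the $\sigma$ for which boundedly many vertices meet all $\sigma$-odd links. Both are subspaces. Let $U_0$ be the common kernel of $\Sigma$. Menger's theorem and Lemmas~\ref{lm:proj}, \ref{lm:oddEP} and~\ref{lm:lift} give
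\begin{equation}\label{eq:one}
\dim(Z/Z_0)\le k,\qquad\dim U_0\le k.
\end{equation}
Let $H$ be the union of these separating and meeting sets, over $Z_0$ and $\Sigma$. It is bounded. Let $U_1$ be the preimage of $\spn H$, and put $U_2=U_0+(Z\cap U_1)$. Note that $Z\cap U_1\subseteq Z_0$.

The matroid $\hat M/U_2$, with $U'=U_1/U_2$ and $Z'=(Z+U_2)/U_2$, is a perturbed patchwork that presents $M/U_0$. Its patchwork is $M_1=M_0/\spn H$; the terminals in $H$ are set aside until Step~3. All its links are even. By repeated use of Lemma~\ref{lm:potential}, we can lift the central vertices so that every route between them is even. Now prune $M_1$, and let $G_1$ be the resulting graph. Every step of $M_1$ is even.

\smallskip\noindent\emph{Step 2: labels of half-steps.}
A \emph{point} of a patch $P$ of $M_1$ is a nonzero label of a half-step in $P$, taken up to a scalar. Let $u\in\partial P$. Lemma~\ref{lm:theta} has two consequences. First, the label of every elementary circuit in $P$ is a combination of at most two points of $P$. Second, every point of $P$ is the label of a half-step at $u$. Indeed, for a half-step at another vertex, one of the two circuits in the lemma is a step and has label zero.

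For a point $a$, let $V_a$ be the set of attachments of the patches that have this point. Call $a$ \emph{frequent} if $G_1$ has many disjoint paths from $V_a$ to $X$. Choose such paths for all frequent points, all disjoint. Let each path meet the attachments of its patch only in its first vertex, and thin so that no other path meets them. Appending half-steps gives, for each frequent $a$, many circuits with one terminal and label $a$, all of them skew. By \eqref{eq:skew}, the matroid of the frequent points is a minor of $M/U_0$ on terminals. Hence
\begin{equation}\label{eq:two}
\text{the matroid of frequent points, with all elements terminals, has height at most $2k$.}
\end{equation}
In this matroid, repeatedly contract a circuit with between three and six elements. By \eqref{eq:two} this stops after at most $2k$ rounds. So there is a subspace $W\subseteq U_1$ of dimension at most $10k$ such that, modulo $W$, the distinct nonzero images of the frequent points form a set $\Pi$ in which any six or fewer are independent. Put
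\[M'=\hat M/(U_0+Z_0+W).\]
By \eqref{eq:one}, $\dist(M,M')\le12k$.

\smallskip\noindent\emph{Step 3: the shell.}
Let $Y_1$ be a bounded set that separates $V_a$ from $X$ in $G_1$ for all points $a$ that are not frequent. Call a vertex \emph{outer} if it is joined to $X$ in $G_1-Y_1$, and a patch \emph{outer} if it has an outer attachment. All points of outer patches are frequent. Let $D$ be the union of the other patches.

Let $P$ be an outer patch. The label of an elementary cycle $c$ in $P$ is, modulo $W$, a unique combination $\phi(c)\in\F^\Pi$ of at most two points. Each section extends $\phi$ linearly from its own elementary cycles to all cycles on $P\cup\partial P$. When a section changes by one exchange, each new elementary cycle is a combination of at most two old ones. The two extensions therefore differ on it by a relation among at most six points, so they agree. Thus $\phi$ is a single linear map.

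Take the matroid whose cycle space is spanned by the vectors $(c,-\phi(c))$, over all outer patches. It is coupled when all vertices and all members of $\Pi$ are terminals. Indeed, the cycles on any set of inner elements and these terminals are spanned by elementary ones, and each of those uses at most two terminals. Delete the vertices outside $X\cup Y_1$. Give each terminal in $Y_1\cup H$ a parallel copy, and let $Y$ consist of $\Pi$, $Y_1-X$ and these copies. We obtain a shell $O$, and $|Y|$ is bounded.

Every member of $Y$ stands for a vector in the space of $M'$. Let $A=(M'+Y)|(D\cup Y)$. We claim that $M'=O\oplus_YA$. Every cycle of $O$ is a relation in $M'+Y$, which gives one inclusion of cycle spaces.

For the other, note that in $M_1$ the vectors of $Z_0$ lie in the direct summand that $H$ separates from $X$, and hence in $\spn D$. So the part outside $D$ of a cycle of $M'$ evaluates in $M_1$ to a vector of $\spn D$. This vector is in the guts of $D$, which is contained in $\spn{Y_1}$. Thus that part extends to a cycle of $O$, and the remainder is a cycle of $A$.
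\end{proof}

\begin{corollary}\label{cor:free}
For all $k,s$ there is $h=h(k,s)$ with the following property. If $\eta(M)\le k$ and $d(M)=s$, then $M$ belongs to a family $\mathcal F$ of minors of $M$, all with terminal set $X$, such that every $N\in\mathcal F$ satisfies:
\begin{itemize}
\item $d(N)\ge s-24k$;
\item there is a set $Q$ of inner elements with $\lambda_N(Q)\le h$ such that $N\backslash e$ and $N/e$ are in $\mathcal F$ for every inner element $e\notin Q$.
\end{itemize}
\end{corollary}
\begin{proof}
Take $M'$ from Proposition~\ref{prop:R} and an enclosure $M'=O\oplus_YA$ of least order. Let $\mathcal F$ consist of the minors of $M$ obtained by those removals of inner elements of $O$ that keep $O$ linked. The corresponding minors of $M'$ still have $A$ as a minor, and $d(A)\ge s-12k$. Let $Q$ consist of the inner elements of $A$ and of the largest minimum cut of the current shell. Then $\lambda_N(Q)\le|Y|+12k$.
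\end{proof}

\section{Rooted triangles}\label{sec:EP}

\subsection{Connected states}

The \emph{excess} of a matroid is its rank minus the number of its components of positive rank. It does not increase under minors. Let $\gamma(M)$ be the largest excess of a state of $M$. Then $\gamma(M)=0$ exactly when $M$ is coupled, and no circuit contains more than $\gamma(M)+2$ terminals. We first bound $d$ in terms of $\gamma$.

\begin{lemma}\label{lm:gamma}
\textup{(a)} $\gamma(M)\ge\gamma(M|B)+\gamma(M/B)$. In particular $\eta(M)\le\gamma(M)$.

\textup{(b)} Some state of largest excess keeps the terminals of each component of $M$ in one component.
\end{lemma}
\begin{proof}
For (a), combine best states of the two layers into one state. Ranks add, and every component of positive rank contains a component of positive rank of one of the layers.

For (b), take a best state $N$ with the fewest components. For a suitable basis, the fundamental graph of $N$ is the subgraph induced on $X$ in that of $M$. Suppose a path $v_1,\dots,v_r$ of inner elements joins two components of $N$, and choose the basis and the path with $r$ least.

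If $r\ge3$, then $v_2$ has no terminal neighbour, so pivoting on $v_1v_2$ keeps $N$ and shortens the path. If $r=2$, this pivot merges two components, one of positive rank, and keeps the rank. If $r=1$, remove $v_1$ in the opposite way. One of the two removals keeps a connected matroid connected~\cite[Theorem~4.3.1]{Oxley}, so this merges the components adjacent to $v_1$. If $v_1$ is now contracted, the rank drops by one and at least two components of positive rank merge. If it is now deleted, the rank rises by one. So for $r\le2$ we get a best state with fewer components, a contradiction.
\end{proof}

\begin{proposition}\label{prop:gamma}
$d(M)$ is bounded by a function of $\gamma(M)$.
\end{proposition}
\begin{proof}
Let $g\ge1$, and assume $d$ is bounded on matroids with $\gamma<g$. We say \emph{far} for ``$d$ is large enough in terms of $g$''; the requirement is raised finitely many times. So no far matroid has $\gamma<g$.

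\begin{claim}\label{cl:1}
Let $M$ be far, with $\gamma(M)\le g$.
\begin{itemize}
\item[(a)] If $\lambda(B)+|B\cap X|\le4g+5$, then $M|B$ is coupled. In particular, no circuit with at least three terminals has fewer than two inner elements.
\item[(b)] No circuit contains two terminals in series and a third terminal.
\item[(c)] If $M$ is tight, then $X$ is independent. Moreover, for $b\in X$ and $T\subseteq X-b$ with $|T|\le2g+2$, the component of $b$ in $M/T$ contains another terminal.
\end{itemize}
\end{claim}
\begin{proof}
In (a), $d(M/B)\ge d(M)-4g-5$, so we can apply Lemma~\ref{lm:gamma}(a). In (b), let $x,x'$ be the series pair. Take the state of $M/x$ from Lemma~\ref{lm:gamma}(b). Restoring $x$ raises its excess, so $\gamma(M/x)<g$, a contradiction.

In (c), tightness excludes loops and parallel pairs in $X$, and (a) excludes longer circuits. Suppose the component $K$ of $b$ in $M/T$ has no other terminal. Then $M|(K\cup T)$ is coupled by (a). It can be moved into the shell, leaving the core $M\backslash K$. This contradicts tightness.
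\end{proof}

\begin{claim}\label{cl:2}
Let $M=O\oplus_YA$, where $O$ is linked with terminals $X\cup Y$, and $A$ is tight and far with terminals $Y$. Suppose that $\gamma(M),\gamma(A)\le g$, and that $O$ is obtained from a coupled matroid by at most one elementary projection. Then $O$ is coupled.
\end{claim}
\begin{proof}
By the last assumption, the simplification of any minor of $O$ on terminals has at most one circuit.

We first show that every linked state $N$ of $O$ is coupled. In $N$, the set $Y$ is independent and is spanned by $X$. Delete loops and parallel copies within $X$. If $X$ still contains a circuit, then each $y\in Y$ is parallel to a member of $X$. So $N\oplus_YA$ has $A$ as a minor. It also has that circuit, since $Y$ is independent in $A$. This contradicts Claim~\ref{cl:1}(a).

So $X$ is independent. If $N$ is not coupled, then exactly one $b\in Y$ is not parallel to a member of $X$. Identify $Y-b$ with a subset of $X$. Write $b=y_0+w$, where $y_0\in\spn{Y-b}$ has support $T$, and $w\ne0$ is a combination of the other members of $X$. Let $A'$ be $A$ with the vector $b$ replaced by $b-y_0$. It is a minor of $M$.

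Since $b$ is not a coloop of $A$, we can contract inner elements so that $Y-b$ stays independent and $b$ becomes some $y_1\in\spn{Y-b}$. Both $y_1$ and $y_1-y_0$ have support of size at most $g+1$. Hence $|T|\le2g+2$. By Claim~\ref{cl:1}(c), $b$ shares a component of $A/T=A'/T$ with another terminal.

If $w$ involves two terminals, then $M$ has a minor obtained from $A'$ by replacing $b$ with two terminals in series. This contradicts Claim~\ref{cl:1}(b). So $w$ involves just one, and there is some $y\in T$. Take the state of $A/T$ from Lemma~\ref{lm:gamma}(b), obtained by contracting an independent set, and a circuit through $b$ in it. In the corresponding states of $A/(T-y)$ and $A'/(T-y)$, the element $y$ is not a loop, and the cycle of this circuit gets two different coefficients at $y$. In one of them $y$ therefore joins the component of $b$, and the excess rises. So $\gamma(A/T)<g$, a contradiction.

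Now suppose $O$ is not coupled. Remove inner elements and delete members of $X$ to make $O$ minimal subject to being linked and not coupled. By the first part it has an inner element $f$. One removal of $f$ is not coupled, and hence not linked. So there are minimum cuts $Q$ and $Q+f$. Applying Lemma~\ref{lm:split} to both writes $O$ as a gluing of three linked minors, and one of them is not coupled. By minimality it is the middle one. Thus $|X|=|Y|$, and $f$ is the only inner element.

If $O\backslash f$ is linked, it matches $X$ with $Y$, and $f$ is a combination of at least three terminals. Then $O\oplus_YA=A+f$ contradicts Claim~\ref{cl:1}(a).

So $O/f$ matches $X$ with $Y$. After scaling, the cycles of $O$ are the vectors $(u,-u,\varphi(u))$ for a functional $\varphi$. If $\varphi$ involves $j\ge1$ coordinates, the simplification of $O\backslash f$ has nullity $j-1$. Since $O\backslash f$ is not coupled, $\varphi$ involves exactly two terminals $y,y'$. The matroid $(O\backslash f)\oplus_YA$ has cycle space $\cyc(A)\cap\ker\varphi$. In it, $y$ and $y'$ are in series or are coloops. By Claim~\ref{cl:1}(b) it has a separator $B$ with $B\cap Y=\{y,y'\}$, and then $\lambda_A(B)\le1$.

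Hence $A=A_1\oplus_{\{v\}}A_2$, where $A_1$ has terminals $y,y',v$. Since $A$ is tight, $A_1$ is not coupled, and so it has a triangle as a state. Thus $A$ has a minor obtained from $A_2$ by replacing $v$ with $y,y'$ in series. By Claim~\ref{cl:1}(c) for $b=y$ and $T=\{y'\}$, some circuit of $A_2$ contains $v$ and another terminal. This contradicts Claim~\ref{cl:1}(b).
\end{proof}

\begin{claim}\label{cl:3}
Let $M$ be far, with $\gamma(M)\le g$. Among its enclosures of least order, take one whose core $K$ has the fewest elements. Then $\ell(M\backslash e)=\ell(M)$ for every inner element $e$ of $K$.
\end{claim}
\begin{proof}
By Lemma~\ref{lm:core} we may assume $M=K$. So $M$ is tight, and no enclosure of order $|X|$ has an inner element in its shell. Suppose $M\backslash e=O\oplus_YA$ has least order $|Y|<|X|$, and choose $A$ with the most elements. If $e$ were a coloop, we could add it to $A$. So $e=b+a$, where $b$ is a combination of elements of $O$ and $a$ of elements of $A$. Then
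\[M=O^+\oplus_{Y+b}A^+,\]
where $O^+=O+b$, and $A^+$ is obtained from $A$ by adding a coloop $b$ and the element $e=b+a$.

The matroid $O^+$ is linked. Otherwise it has a cut $Q+b$ with $\lambda(Q+b)\le|Y|$, and $Q$ is a minimum cut of $O$. Lemma~\ref{lm:split} and the choice of $A$ give $Q=Y$, and so $b\in\spn Y$. But then $e$ can again be added to $A$.

Take a linked state of $O^+$. In it each $y\in Y$ is parallel to a member of $X$. After subtracting a vector of $\spn Y$ from $b$ in both $O^+$ and $A^+$, we may assume that $b$ is a combination of the other parallel classes of $X$ in this state. Then $A^+$ is a minor of $M$.

Take an enclosure $A^+=O'\oplus_{Y'}A'$ of least order. Its core is tight and far, and is a minor of $M$. The matroid $O^+\oplus_{Y+b}O'$ is linked. It is obtained from a coupled matroid by at most one projection, since $O^+$ is a projection of $O$ with a coloop $b$ added. By Claim~\ref{cl:2} it is a shell for $M$, of order $|Y'|\le|Y|+1\le|X|$.

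Hence $|Y|+1=|X|$ and $O$ has no inner elements. So $O^+$ matches $X$ with $Y+b$, and $e$ is in series with a terminal of $M$. Now $e$ can be moved into the trivial shell, leaving the core $M/e$. This is a contradiction.
\end{proof}

In Claim~\ref{cl:3}, the set $Y$ of terminals of $K$ satisfies $\lambda_K(Y)\ge\ell(M)-2g$. Indeed, $Y$ is independent, so every state of $K$ has rank at least $\ell(M)-\lambda_K(Y)$. By tightness no component of $K$ that contains a terminal is coupled, so there are at most $g$ of these. Now apply Lemma~\ref{lm:gamma}(b).

Choose $s$ so that $d\ge s-24g$ implies far, and let $h=h(g,s)$ be as in Corollary~\ref{cor:free}. Suppose $\gamma(M)\le g$ and $d(M)>s+h+2g$. Then $\ell(M)>h+2g$. For any set $Q$ of inner elements with $\lambda(Q)\le h$, the core $K$ has an inner element outside $Q$, by the last paragraph. Deleting this element keeps $\ell$. We can repeat this as long as the matroid is far. Do so until $d=s$, and then continue inside the family $\mathcal F$ of Corollary~\ref{cor:free}. The process never ends, which is absurd.
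\end{proof}

\subsection{The Erd\H os--P\'osa theorem}

By Lemma~\ref{lm:triangles}, the next theorem implies Theorem~\ref{thm:EP}.

\begin{theorem}\label{thm:height}
There is a nondecreasing function $f$ with $d(M)\le f(\eta(M))$ for all rooted matroids $M$.
\end{theorem}
\begin{proof}
Put $f(0)=0$. Let $k\ge1$ and $f_0=f(k-1)$, and consider matroids of height at most $k$. If $X$ contains a circuit $T$ with $|T|\ge3$, then $\eta(M/T)<k$. If $T$ is a set of three terminals in series, then $\eta(M\backslash T)<k$. In both cases
\begin{equation}\label{eq:progress}
d(M)\le f_0+|T|.
\end{equation}

We claim that for all $s,h$ there is $g(s,h)$ such that
\begin{equation}\label{eq:small}
f_0+5\le d(M)\le s\ \text{ and }\ \lambda(X)\le h\quad\Longrightarrow\quad\gamma(M)<g(s,h).
\end{equation}
Deleting loops and parallel copies among the terminals changes neither $d$ nor $\gamma$. So by \eqref{eq:progress} we may assume that $M|X$ has no circuit with at most four elements. It is within distance $s$ of a matroid whose cycle space has a basis of vectors with at most two nonzero entries. This basis has at most $q^s$ members, since otherwise two of them differ by a cycle of $M|X$. So $M/(E-X)$ has nullity at most $c=q^s+s+h$. No three terminals are in series, so at most $2q^c$ terminals are not coloops. This proves \eqref{eq:small}.

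Next, every matroid without inner elements has $d\le s_1:=f_0+g(f_0+5,0)+5$. Otherwise it has a restriction with $d=f_0+5$. By \eqref{eq:small} this restriction has a circuit with between $3$ and $g(f_0+5,0)+1$ elements, which contradicts \eqref{eq:progress}.

Put $s=s_1+24k+1$ and $h=h(k,s)$. If $d(M)\ge s$ is large enough, then $\gamma(M)\ge g(s,h)$ by Proposition~\ref{prop:gamma}. Each inner element can be removed in a way that keeps $\gamma$. Do so until $d=s$; this happens since $s>s_1$. Continue inside the family $\mathcal F$ of Corollary~\ref{cor:free} until every inner element lies in $Q$. The result contradicts \eqref{eq:small}.
\end{proof}

\section{Matroids with a clique minor}\label{sec:clique}

Let $N$ be an $M(K_n)$-minor of $M$. Call $B\subseteq E(M)$ \emph{big} if it contains a spanning set of $N$. A graph or its complement is connected, so $B$ or $E-B$ is big. If $B$ is big, then the elements of $N$ outside $B$ have rank at most $\lambda_M(B)$ in $N$.

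Take $k$ from Lemma~\ref{lm:PG}, and put $t=12k+f(13k)$.

\begin{proposition}\label{prop:improve}
For every $s$ there is $n_0$ with the following property. Let $M$ have no $\PG(m-1,p)$-minor, and let $n\ge n_0$. If $M$ is within distance $s$ of a patchwork with no big patch, then it is within distance $t$ of such a patchwork.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Take $n_0$ for $s=t+1$, and use induction on $|E(M)|$. If $M=N$, the edges at one vertex of $K_n$ serve as vertices. Otherwise remove an element $e$, keeping $N$, and apply the induction hypothesis. Adding $e$ to the patchwork as a loop or a coloop gives a patchwork within distance $t+1$ of $M$. Now apply Proposition~\ref{prop:improve}.
\end{proof}

For the rest of the section, take a sequence of counterexamples to Proposition~\ref{prop:improve} with $s$ fixed and $n$ large. Let $(M_0,V)$ be the given patchwork, with $|V|$ least subject to having no big patch. Write $M=\hat M/Z$ and $M_0=\hat M/U$.

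\subsection{Choosing the terminals}

Let $N=(M/S)|E(N)$. Choose a section $C$ greedily, first from $S$, then from $E(N)$, and then from the rest. Each patch has bounded $\lambda$ and is not big, so it contains boundedly many elements of $N$.

The set $C\cap E(N)$ is bounded. Otherwise it meets $s+1$ patches. The coordinates at one such element in each patch give independent cocycles of $(M_0/S)|E(N)$ with bounded supports. A nonzero combination of them is a cocycle of $N$, whose support must have at least $n-1$ elements.

It follows that in $M_0/(S\cup C)$ the remaining $\Theta(n^2)$ elements of $N$ have rank $O(n)$, and any set of them of rank at most one is bounded. The vertices that are nonzero modulo $S\cup C$ fall into independent parallel classes. Each class is spanned by a tree of steps of $C$ with edges in $S$, where the \emph{edge} of a step is its element outside $C\cup V$. The elements of $N$ involve $O(n)$ classes and join $\Omega(n^2)$ pairs of them.

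Scale and lift the vertices so that each tree edge $uv$ is a multiple of $\hat u-\hat v$ in $\hat M/C$. An edge between two classes is then a multiple of $\hat u-\alpha\hat v-a$, with $\alpha\in\F-\{0\}$ and $a\in U$. By the K\H ov\'ari--S\'os--Tur\'an theorem, there are many disjoint trees $A_i,B_i$ and edges $e_{ij}\in E(N)$ from $A_i$ to $B_j$, for all $i,j$, with the same $\alpha$ and $a$. Replace $\hat v$ by $\alpha\hat v+a$ on all $B_j$. Now all these edges, which we call \emph{scaffold edges}, have the form $\hat u-\hat v$.

Let $T_i$ be the tree formed by $A_i$, $B_i$ and $e_{ii}$. Let $x_i$ be an end of $e_{ii}$, chosen so that its own tree $A_i$ or $B_i$ does not contain a third attachment of the patch of $e_{ii}$. Add the lifts of the $x_i$ to $\hat M$ as a set $X$ of terminals. For a set $I$ of indices put $X_I=\{x_i:i\notin I\}$, and call the trees $T_i$ with $i\notin I$ \emph{spare}. For bounded $I$,
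\begin{equation}\label{eq:notbig}
\text{a subset of $E(M)$ with bounded $\lambda$ in $M+X_I$ is not big.}
\end{equation}
Indeed, a big one contains all but boundedly many $e_{ij}$. After contracting $C$ and the trees, these span a subspace of $\spn{X_I}$ of large dimension.

If a patch has three attachments and just one scaffold step, extend this step to a tripod. Change $C$ in that patch so that two steps of the tripod, including the given one, belong to $C$. So we may assume that in a patch with a scaffold edge, every attachment is an end of a step of $C$.

Let $F_I$ consist of the edges of the spare trees, and of the sets $C\cap P$ for all patches $P$ that contain a scaffold edge with both ends in spare trees. It is independent in $M_0$. Any given element leaves $F_I$ when we add at most three indices to $I$. So we may always assume that $\spn{F_I}\cap Z=0$ in $M_0$. Then $\hat M/F_I$, with terminals $X_I$, is a perturbed patchwork $\hat M_I$.

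In $\hat M_I$ each spare tree has become one terminal. The patches just mentioned have become single elements, and the other patches remain. Let $G_I$ be its graph. It contains the edges of $G$ that avoid spare trees, and the scaffold edges that are not contracted. A vertex outside the spare trees with a neighbour in one of them is adjacent in $G_I$ to a terminal. For $I\ne\emptyset$, the trees that are not spare lie in one component $K_I$ of $G_I-X_I$.

All differences of terminals in $X_I$ are multiples of elements. So by Lemma~\ref{lm:PG}, the matroid presented by $\hat M_I$ has height at most $k$.

\begin{lemma}\label{lm:transfer}
Let $r$ be a constant. Each of the following holds for all bounded $I$ that contain a suitable bounded set.
\begin{itemize}
\item[(a)] All vertices of $K_I$ are central in $\hat M_I$.
\item[(b)] Let $H,R\subseteq V$, with $H$ bounded. Suppose $G-H$ has $r$ disjoint paths from $R$ to $X_J$ for every bounded $J$. Then $G_I-H$ has $r$ disjoint paths to $X_I$ from a bounded set $R'\subseteq R\cap K_I$ that does not depend on $I$.
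\item[(c)] If there are many disjoint $\sigma$-odd links, then $\hat M_I$ has $r$ disjoint $\sigma$-odd links.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Otherwise one node $w$ of the incidence graph of $\hat M_I$ separates a vertex of $K_I$ from $X_I$. It is not a terminal, since $K_I$ is adjacent to many terminals. Let $R$ be the set of vertices on the separated side. By the description of $G_I$, the neighbours of $R$ in $G$ are $w$ itself, or at most two attachments of the patch that contains $w$. By Lemma~\ref{lm:prune}(a) and \eqref{eq:notbig}, $(M_0,V-R)$ is a patchwork with no big patch. This contradicts the choice of $V$.

(b) Let $I_0$ contain the trees that meet $H$. For $j=1,\dots,r$, apply Lemma~\ref{lm:reroute} to get $r$ disjoint paths in $G-H$ from $R$ to $X_{I_{j-1}}$. They meet only trees in $I_j$, where $I_j$ is $I_{j-1}$ together with the trees of their last vertices. Let $R'$ be the set of all first vertices, and let $I\supseteq I_r$.

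A set of fewer than $r$ vertices of $G_I$ misses all trees of some $I_j-I_{j-1}$, one path of round $j$, and some terminal. That path, its last tree and a scaffold edge join $R'$ to this terminal. Now use Menger's theorem.

(c) Take $h$ from Lemma~\ref{lm:oddEP} for $\nu=r$. By Lemma~\ref{lm:reroute} there are $2h+1$ disjoint $\sigma$-odd links that meet only the trees of their ends. Let $I$ contain these trees. For each end $x_i$, scaffold edges form an even link $L_i$ of $\hat M_I$ that runs from a terminal through $A_i$, $e_{ii}$ and $B_i$ to another terminal. We can choose these links disjoint, and so that the two steps at $x_i$ lie in different patches.

Suppose $h$ vertices meet all $\sigma$-odd links of $\hat M_I$. They miss one of our links, say from $x_i$ to $x_j$, together with $L_i$ and $L_j$. Modulo $\ker\sigma$, every link of $\hat M_I$ in this vertex set is even. Whenever $L_i$ or $L_j$ uses a patch twice, replace the two steps by one. The link stays even, so the lifts transported to $x_i$ and $x_j$ do not change. Two applications of Lemma~\ref{lm:potential} now show that the route from $x_i$ to $x_j$ is even, a contradiction.
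\end{proof}

\subsection{Bounding the perturbation}

\begin{proof}[Proof of Proposition~\ref{prop:improve}]
We run the construction of Section~\ref{sec:findcore} on $M+X$. The bound on the height and the initial pruning were used there only to obtain \eqref{eq:one} and \eqref{eq:two}. We recover these two statements, and then bound the height of the core.

For \eqref{eq:one}, apply Lemma~\ref{lm:transfer}(b) to $\supp(z)$ for all $z\in Z-Z_0$, with no vertices deleted. Apply (c) to all $\sigma\notin\Sigma$. If an active patch is attached at a vertex of $R'$, choose one, and put the trees that meet its attachments into $I$. Then $R'$ stays in $\supp(z)$ in $\hat M_I$. This remains true after pruning, which by (a) changes no patch attached to $K_I$. Since $r$ is arbitrary, we can choose $I$ so that $\hat M_I$ has many of all these paths and links. Lemmas~\ref{lm:proj} and~\ref{lm:lift} now give \eqref{eq:one}.

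Define $H$, $M_1$ and the frequent points as before. In Step~3, choose a bounded set $I_0$ containing the trees that meet $H$, and a set $Y_1$ separating the same sets $V_a$ from $X_{I_0}$, with $|Y_1|$ least over all such $I_0$. Keep only the terminals $X_{I_0}$. By Menger's theorem, $Y_1$ can be linked in $G_1\subseteq G-H$ to $X_J$ for every bounded $J$.

Apply Lemma~\ref{lm:transfer}(b) to $Y_1$, and to $V_a$ for all frequent $a$. For each vertex of the resulting subsets of $V_a$, choose a patch of $M_1$ that is attached there and has the point $a$. Enlarge $I$ so that spare trees avoid $Y_1$ and the attachments of the chosen patches, and so that $\spn{F_I}\cap Z'=0$ in $M_1$. As before, we get disjoint paths to $X_I$ in $G_I-H$: one from each vertex of $Y_1$, and many for each frequent point.

Shorten and thin the paths for the points as in Step~2. If a path from $Y_1$ meets an attachment of a chosen patch, divert it at the first such vertex to the path of that patch, and give up that patch. After this, no path contains two attachments of a chosen patch.

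Turn the paths into routes of $\hat M_I$. Together with elements of $F_I$, each route gives a circuit of $M_1$ from its first vertex to its terminal. Similarly, each scaffold edge between spare trees gives a circuit through two terminals. All these circuits are routes of $M_1$ whose vertices lie in the corresponding paths and spare trees. So they use no chosen patch. They meet $Y_1$ only in first vertices, so they use only outer patches.

Let $F$ be the set of elements of $F_I$ in these circuits. Lemma~\ref{lm:PG} still applies to $M/F$ with terminals $X_I$, so its height is at most $k$.

Now append the half-steps in the chosen patches. In $M_1/F$ we get, for each frequent point, many circuits with that label and one terminal. They are skew to each other and to the routes from $Y_1$. By \eqref{eq:skew}, the matroid of frequent points is a minor of $(M/F)/U_0$ on terminals. This gives \eqref{eq:two}.

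So we obtain $M'=O\oplus_YA$ within distance $12k$ of $M+X_{I_0}$. Take the routes from $Y_1$, and one of the above circuits for each member of $\Pi$. They give cycles of $O$. Contracting $F$ and their inner elements makes the members of $Y$ parallel to distinct terminals of $X_I$, and by skewness $Y$ stays independent. Hence $A$ is a minor of $M'/F$ with terminals in $X_I$, and $\eta(A)\le13k$. By Theorem~\ref{thm:height},
\[d(M+X_{I_0})\le12k+f(13k)=t.\]

In a nearest coupled matroid, the terminals become independent after we delete boundedly many. Theorem~\ref{thm:GGW} gives a patchwork whose vertices include the remaining terminals. By \eqref{eq:notbig} it has no big patch. Its restriction to $E(M)$ is within distance $t$ of $M$, a contradiction.
\end{proof}

\section{Tree decompositions}\label{sec:tree}

Let $M$ have no $\PG(m-1,p)$-minor, and take $n_0,t$ from Theorem~\ref{thm:local}. From now on put $k=2(t+6)$ and $n=\max(n_0,2k+3)$. A \emph{clique} is an $M(K_n)$-minor. If two sets with $\lambda\le k$ are big for a clique, then so is their intersection.

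\begin{lemma}\label{lm:node}
There is $t'$, depending only on $m$, with the following property. Let $E'\subseteq E$ be nonempty, with $\lambda(E')\le k$. Then $E'$ has disjoint proper subsets $B_1,\dots,B_r$ with $\lambda(B_i)\le k$ such that the following holds. Let $W$ be spanned by $E'-\bigcup_iB_i$ and the guts of $E',B_1,\dots,B_r$, and let $E_W$ be the set of elements of $M$ in $W$. Then $M|E_W$ has no clique or is within distance $t'$ of a frame matroid.
\end{lemma}
\begin{proof}
Contracting a basis of $M/E'$ changes neither the vectors in $\spn{E'}$ nor the guts of subsets of $E'$. So we may assume that $R=E-E'$ has rank at most $k$. For any choice of the $B_i$ we have $W\subseteq\spn{E-B_i}$, and so
\begin{equation}\label{eq:guts}
r(B_i\cap E_W)\le k.
\end{equation}
If $\lambda(E')<k$, take $B_1=E'-e$ for any $e\in E'$. Then $\dim W\le2k+1$, and there is no clique. So assume $\lambda(E')=k$.

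\smallskip\noindent\emph{Case 1: every clique has a big subset of $E'$ with $\lambda<k$.}
Call a subset of $E'$ \emph{optimal} for a clique if it is big and has least $\lambda$ subject to this. Choose disjoint sets $B_i$, each optimal for some clique $N_i$, so that as many cliques as possible have a big $B_i$.

Suppose a clique $N$ has none, and let $B$ be optimal for $N$. Consider each $B_i$ in turn. If $B$ is big for $N_i$, then so is $B\cap B_i$, and submodularity gives $\lambda(B\cup B_i)\le\lambda(B)$. Replace $B$ by $B\cup B_i$. Otherwise $B_i-B$ is big for $N_i$, and so $\lambda(B-B_i)\le\lambda(B)$. Replace $B$ by $B-B_i$, which is still big for $N$.

In the end $B$ is optimal for $N$, and it contains or avoids each $B_i$. Putting it in place of the sets it contains improves the family. So every clique has a big $B_i$. By \eqref{eq:guts}, $M|E_W$ has no clique.

\smallskip\noindent\emph{Case 2: some clique $N$ has no big subset of $E'$ with $\lambda<k$.}
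Take the patchwork $(M_0,V)$ from Theorem~\ref{thm:local}, and write $M=\hat M/Z$ and $M_0=\hat M/U$. The \emph{type} of a patch is the subspace of those $z\in Z$ for which it is not active. Group the patches into pairs of equal type, leaving at most one single patch of each type. Let the $B_i$ be the sets $Q\cap E'$, where $Q$ is the union of a group.

We have $\lambda(Q)\le t+6=k/2$. The elements of $N$ in $Q\cup R$ have rank at most $2k$ in $N$. So $E'-Q$ is big, and $\lambda(E'-Q)\ge k$. By submodularity,
\[\lambda(Q\cap E')+\lambda(E'-Q)\le2\lambda(Q)+2\lambda(E')-\lambda(R-Q)-\lambda(R\cap Q)\le2\lambda(Q)+\lambda(E').\]
Hence $\lambda(Q\cap E')\le k$, and $Q\cap E'$ is a proper subset of $E'$.

Call a group \emph{exceptional} if it is a single patch, or if it contains an element of $R$ that is not a loop of $M_0/\spn V$. The number of exceptional groups is bounded in terms of $t$. So by \eqref{eq:guts}, the elements of $E_W$ in $R$ or in exceptional groups have bounded rank.

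Let $e$ be any other element of $E_W$. Say $e$ lies in the patch $P$, which is paired with $P'$. Every vector in the guts of $B_i$ is the partial sum over $B_i$ of a cycle of $M$, and the total sum of this cycle in $\hat M$ lies in $Z$. Express $e$ through $R$ and the guts of the $B_i$, and look at the summands for $P$ and $P'$ in $M_0/\spn V$. On these two summands $e$ agrees with some $z\in Z$. The component at $P'$ is zero, and the types are equal, so the component at $P$ is zero too.

Thus in $M_0$ the element $e$ is a combination of at most two vertices. Replacing the remaining vectors of $M_0|E_W$ by zero is a change of bounded rank, and it gives a frame matroid.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lm:node} to $E$, and then recursively to each nonempty $B_i$. This gives a tree decomposition of $M$ of thickness at most $k$, possibly with empty parts. Each node $v$ has a space $W_v$ that contains its part and the guts of all edges at $v$. Moreover, for every edge of the tree, $W_v$ lies in the span of the side that contains $v$.

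For each node $v$ add a new dimension $z_v$. Put the following new elements into the part of $v$: a parallel copy of each element of $E_{W_v}$, the vector $z_v$, and the vectors $z_v+w$, where $w$ runs through a basis of a complement of $\spn{E_{W_v}}$ in $W_v$. Call the resulting matroid $M'$.

The new part $X_v$ spans $W_v\oplus\spn{z_v}$. The guts of every edge is unchanged, and is spanned by the parts at both ends. So the decomposition is full and has thickness at most $k$. Finally, $M'|\cl_{M'}(X_v)$ is obtained from $M|E_{W_v}$ by adding parallel copies and coloops. This creates no clique and does not increase the distance to a frame matroid.
\end{proof}

\end{document}
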